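# AUGMENTATION PROBLEMS AND REGULAR MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(0,1)$-matrix is *regular* if its ones can be signed so that it becomes totally unimodular. We consider covering integer programs with a regular constraint matrix, nonnegative weights, and arbitrary integral demands and upper bounds. They include tree augmentation, multicut in trees, vertex cover, and the problem of protecting a basis of a regular matroid against the loss of one element. We give a deterministic polynomial time algorithm that finds an integer solution of weight at most twice the optimum of the linear programming relaxation. The integrality gap of the class is exactly 2, and under the Unique Games Conjecture no smaller constant factor can be achieved in polynomial time.

## 1. Introduction

A covering problem whose constraint matrix is totally unimodular can be solved by linear programming. Several NP-hard covering problems miss this property only because of signs: their matrix is the entrywise absolute value of a totally unimodular matrix. Such matrices are called *regular*. We ask how much can be lost by forgetting the signs. More precisely, we study the program

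$$\min\{w^Tx:\ Ax\ge b,\ 0\le x\le c,\ x \text{ integral}\},\qquad A \text{ regular}, \tag{1}$$

where $w\ge0$ is rational and $b,c$ are integral. Entries of $c$ may be infinite.

The question is suggested by the work of Conforti, Galluccio and Proietti [5]. They formulate tree augmentation by means of *graphic matrices*, whose rows are the edges of a tree and whose columns are paths. These are the absolute values of network matrices. For graphic matrices and arbitrary demands they obtain a 2-approximation by cutting each column in two, as Khuller and Thurimella [14] did for unit demands. Iterated rounding [12] gives the same factor with upper bounds. For graphic matrices and unit demands, the ratio has since been lowered to $1.5+\epsilon$ [21] and to $1.49$ [4], and the integrality gap is now known to be below $1.86$ [1].

The transposes of graphic matrices describe multicut in trees, for which Garg, Vazirani and Yannakakis [9] gave a 2-approximation. Here the factor 2 can be obtained by cutting each row in two [10, 15].

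By Seymour's theorem [19], every regular matrix is assembled from matrices of these two kinds and from small exceptional ones. This does not by itself give an approximation algorithm. A row or a column may run through many pieces, and the two known methods lose their factor in different places, so that the losses threaten to multiply. For general regular matrices we know of no constant bound in the literature. The greedy method gives a logarithmic one [7]. Related covering and fault-tolerance problems in matroids have been studied from the viewpoint of parameterized complexity [3, 8].

In this paper we show that the losses do not accumulate at all: problem (1) can be approximated within a factor 2 of its linear relaxation. Since vertex cover is a special case, this determines the integrality gap of the class. The result follows from a stronger rounding theorem. Every fractional vector can be rounded at random so that each column is used at most twice as often as prescribed, while each row receives at least a random rounding of its fractional value. This statement survives the attachment of one more piece of the decomposition, however the variables on the boundary of that piece are correlated.

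Inside a single piece we use the two cutting ideas recalled above. Extending a distribution of partial solutions step by step is also the method of [11] and [1] for tree augmentation. Decompositions that isolate a basic piece of a regular matroid appear in [2, 6, 22], and we prove the variant that we need. The new ingredients are the inductive statement and the couplings that carry it across 2-sums and 3-sums.

Section 2 fixes the terminology, and Section 3 states the rounding property. Sections 4 and 5 find, in every connected regular matrix, a piece described by at most three rooted trees. Section 6 proves the rounding theorem, and Section 7 makes it algorithmic. The last section contains some consequences.

## 2. Basic definitions

Let $A$ be a $(0,1)$-matrix with a set $R$ of $m$ rows and a set $C$ of $n$ columns. The members of $E=R\cup C$ are its *lines*. We identify a $(0,1)$-vector with its support and write $x(J)=\sum_{j\in J}x_j$.

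We denote by $M(A)$ the binary matroid on $E$ represented by $[I\mid A]$ over $GF(2)$, where the rows label the unit vectors. Its dual is $M(A^T)$. The matrix $A$ is regular if and only if $M(A)$ is a regular matroid, and regularity is preserved by transposition and by taking submatrices. We refer to [17] for matroids and to [18] for total unimodularity.

In a rooted tree, a path is *vertical* if one of its ends is an ancestor of the other, and it is a *root path* if one end is the root. Paths are regarded as edge sets and may be empty.

For a real number $t$, put $\mathrm{fr}(t)=t-\lfloor t\rfloor$. Let $\rho(t)$ be the unique distribution on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$. For $t\ge0$, it is the distribution of the number of points that a uniformly shifted copy of $\mathbb Z$ has in a fixed interval of length $t$.

For random vectors, or their distributions, we write $U\preceq V$ if $\Pr[U\in F]\le\Pr[V\in F]$ for every upward closed set $F$. Clearly $\rho(s)\preceq\rho(t)$ for $s\le t$. By Strassen's theorem [20], $U\preceq V$ holds if and only if $U$ and $V$ have a joint distribution in which $U\le V$.

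We use this as follows. Suppose that $V$ has already been drawn, that $U$ is a function of a new random object $u$, and that $U\preceq V$. We draw $U$ given $V$ from the joint distribution, and then draw $u$ given $U$. This changes neither the distribution of $u$ nor that of the objects drawn earlier. We say that we *draw $u$ so that $U\le V$*, and similarly for the reverse inequality. Events of probability zero are ignored.

## 3. Formulating the rounding problem

Let $x\in\mathbb R^C$ be nonnegative. A *rounding* of $(A,x)$ is a random integral vector $z$ such that:

- **(R1)** for every column $j$, we have $z_j\in\{\lfloor x_j\rfloor,\lfloor x_j\rfloor+1\}$ and $\Pr[z_j>\lfloor x_j\rfloor]\le 2\,\mathrm{fr}(x_j)$;
- **(R2)** for every row $i$, we have $(Az)_i\succeq\rho((Ax)_i)$.

Condition (R1) implies $z_j\le\lceil x_j\rceil$ and $z_j\preceq\rho(2x_j)$. Condition (R2) implies $Az\ge\lfloor Ax\rfloor$. Hence, if $x$ is feasible for the relaxation of (1), then $z$ is always feasible for (1), and its expected weight is at most $2w^Tx$. Our goal is to show that a rounding exists whenever $A$ is regular.

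**Lemma 3.1.** *If $(A,x)$ has a rounding whenever $0\le x\le\frac12$, then it has one for every $x\ge0$.*

*Proof.* If $\mathrm{fr}(x_j)\le\frac12$, put $k_j=\lfloor x_j\rfloor$ and $\bar x_j=\mathrm{fr}(x_j)$. Otherwise put $k_j=\lceil x_j\rceil$ and $\bar x_j=0$. Let $\bar z$ be a rounding of $(A,\bar x)$. Then $k+\bar z$ satisfies (R1) for $x$. It satisfies (R2) because $Ak$ is integral and $Ak+A\bar x\ge Ax$. ∎

Call $(U_1,U_2)$ an *exact pair* for $(p_1,p_2)$ if $U_1$, $U_2$ and $U_1+U_2$ have distributions $\rho(p_1)$, $\rho(p_2)$ and $\rho(p_1+p_2)$.

**Lemma 3.2.** *Let $(U_1,U_2)$ be an exact pair for $(p_1,p_2)$. If integral random variables $V_1,V_2$ satisfy*

$$V_1\succeq\rho(p_1),\qquad V_2\succeq\rho(p_2),\qquad V_1+V_2\succeq\rho(p_1+p_2),$$

*then $(V_1,V_2)\succeq(U_1,U_2)$. The same holds with $\preceq$ in place of $\succeq$ throughout.*

*Proof.* After subtracting integer parts, we may assume $0\le p_i<1$. Then $U_i\in\{0,1\}$ and $V_i\ge0$. It suffices to compare $U$ with the vector $V'$ given by $V_i'=\min\{V_i,1\}$.

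The nontrivial upward closed subsets of $\{0,1\}^2$ are $\{u_1=1\}$, $\{u_2=1\}$, their union and their intersection. For $U$ they have probabilities

$$p_1,\qquad p_2,\qquad \min\{1,p_1+p_2\},\qquad \max\{0,p_1+p_2-1\}.$$

For $V'$ the first three probabilities are at least as large by hypothesis, and the fourth by inclusion–exclusion. The second assertion follows by changing all signs. ∎

**Lemma 3.3.** *Let $\mathcal L$ be a family of vertical paths of a rooted tree, with repetitions allowed, and let $y\in\mathbb R^{\mathcal L}$ be nonnegative. Let $\mathcal L_1,\mathcal L_2$ be disjoint subfamilies consisting of root paths. There is a random integral vector $u$ such that:*

1. *$u_L$ has distribution $\rho(y_L)$ for every $L\in\mathcal L$;*
2. *$\sum_{L\ni e}u_L$ has distribution $\rho(\sum_{L\ni e}y_L)$ for every edge $e$;*
3. *$(u(\mathcal L_1),u(\mathcal L_2))$ is an exact pair for $(y(\mathcal L_1),y(\mathcal L_2))$.*

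*For rational $y$, such a distribution with at most $|\mathcal L|+1$ values can be found in polynomial time.*

*Proof.* Orient the tree away from the root. Add an arc $e_0$ entering the root and two arcs $e_1,e_2$ entering the tail of $e_0$, all with new tails. For $k=1,2$, prolong the paths of $\mathcal L_k$ by $e_k$ and $e_0$. All paths are directed, so their arc-path incidence matrix $B$ is a network matrix and is totally unimodular. By the Hoffman–Kruskal theorem, the polytope

$$\{u:\ \lfloor y\rfloor\le u\le\lceil y\rceil,\ \lfloor By\rfloor\le Bu\le\lceil By\rceil\}$$

is integral. Write $y$ as a convex combination of at most $|\mathcal L|+1$ of its vertices, which can be done in polynomial time [18], and use the coefficients as probabilities. ∎

## 4. Regular matroids

Let $M$ be a binary matroid on $E$, with its elements viewed as vectors, and let $\langle Y\rangle$ denote the span of $Y\subseteq E$. Put

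$$\Gamma(Y)=\langle Y\rangle\cap\langle E-Y\rangle,\qquad \lambda(Y)=\dim\Gamma(Y).$$

The function $\lambda$ is submodular, and it is the same for $M$ and its dual $M^*$. A *$k$-separation* is a partition $(X,Y)$ of $E$ with $|X|,|Y|\ge k$ and $\lambda(Y)<k$. A matroid is *connected* if it has no 1-separation, and *3-connected* if it also has no 2-separation.

Let $M[Y]$ be the matroid formed by $Y$ and one new element for each nonzero vector of $\Gamma(Y)$. There is one new element if $\lambda(Y)=1$, and there is a triangle of new elements if $\lambda(Y)=2$. We have:

$$\text{for } U\subseteq Y,\text{ the space }\Gamma(U)\text{ is the same in } M \text{ and in } M[Y]. \tag{2}$$

Indeed, if a vector of $\langle U\rangle$ is written as $v+v'$ with $v\in\langle Y-U\rangle$ and $v'\in\langle E-Y\rangle$, then $v'\in\Gamma(Y)$.

We use the following results of Seymour [19] and Tutte; see also [17].

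- **(F1)** Let $(X,Y)$ be a partition of a regular matroid $M$. If $\lambda(Y)=1$, then $M[X]$ and $M[Y]$ are regular, and $M^*[Y]$ is the dual of $M[Y]$. If $M$ is 3-connected, $\lambda(Y)=2$ and $|X|,|Y|\ge4$, then $M[X]$ and $M[Y]$ are isomorphic to minors of $M$, and so are regular.
- **(F2)** A 3-connected regular matroid is graphic, cographic, or isomorphic to $R_{10}$, or it has a partition $(X,Y)$ with $\lambda(Y)=2$ and $|X|,|Y|\ge6$. The matroid $R_{10}$ is self-dual, has ten elements and rank five, and has no triangle.
- **(F3)** A regular matroid with no $M^*(K_5)$ or $M^*(K_{3,3})$ minor is graphic. In particular, $M^*(K_{3,3})$ is the only regular nongraphic matroid with at most nine elements.
- **(F4)** The parallel connection of two regular matroids along a common element is regular.

**Lemma 4.1.** *Let $M$ be a connected regular matroid with at least three elements, given by a binary representation. One can find in polynomial time a partition $(X,Y)$ such that:*

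1. *either $\lambda(Y)=1$ and $|Y|\ge2$, or $\lambda(Y)=2$ and $|Y|\ge4$;*
2. *$M[X]$ and $M^*[X]$ are regular;*
3. *$M[Y]$ is graphic, or $M^*[Y]$ is graphic, or $\lambda(Y)=1$ and $M[Y]\cong R_{10}$.*

*Proof.* Choose an inclusionwise minimal set $Y_0$ with $|Y_0|\ge2$ and $\lambda(Y_0)=1$. One exists, since the complement of any element has these two properties. Let $N=M[Y_0]$, with new element $e$. Every nonempty $U\subseteq Y_0$ has $\lambda(U)\ge1$, and $\lambda(U)\ge2$ if $2\le|U|<|Y_0|$. So $N$ is 3-connected by (2), and it is regular by (F1). If $N$ is graphic, cographic or $R_{10}$, take $Y=Y_0$ and apply (F1).

Otherwise, (F2) gives a set $Y\subseteq Y_0$ with $\lambda(Y)\le2$, $|Y|\ge4$ and $|E(N)-Y|\ge4$. Choose $Y$ minimal with these properties, and put $X=E-Y$. Then $\lambda(Y)=2$, and

$$U\subsetneq Y \text{ and } \lambda(U)\le2\quad\text{imply}\quad |U|\le3. \tag{3}$$

By (F1), the matroids $M[E-Y_0]$ and $N[E(N)-Y]$ are regular. Their spans meet exactly in $\langle e\rangle$, and $M[X]$ is obtained from their parallel connection by deleting $e$. Thus $M[X]$ is regular. The choice of $Y_0$ and $Y$ depended only on $\lambda$, so the same argument shows that $M^*[X]$ is regular.

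Let $P=M[Y]=N[Y]$, and let $\Delta$ be its triangle of new elements. By (F1), $P$ is regular. Suppose that $P$ is not graphic. Then $|Y|\ge6$ by (F3). We must show that $M^*[Y]$ is graphic.

We first prove that $P$ is cographic. Name the sides of any partition $(U,W)$ of $E(P)$ so that $|W\cap\Delta|\ge2$. Then $W$ spans $\Delta$, and hence

$$\lambda(U-\Delta)\le\lambda_P(U). \tag{4}$$

Suppose that $(U,W)$ is a $k$-separation with $k\le2$. By (4) and the choice of $Y_0$, we have $|U-\Delta|<k$. So $|U|=k$, and $U$ contains an element $t\in\Delta$. The case $k=1$ is impossible, because $t$ is neither a loop nor a coloop. Thus $U=\{y,t\}$ with $y\in Y$. Since $y$ is not a coloop and $W$ spans $t$, the set $W$ spans both $y$ and $t$. These vectors are nonzero and $\lambda_P(U)\le1$, so they are equal. But then $y\in\langle X\rangle$ and $\lambda(Y-y)\le2$, contrary to (3).

Hence $P$ is 3-connected. By (3) and (4), it has no partition with $\lambda_P(U)=2$ and $|U|,|W|\ge6$. As $P$ has a triangle, (F2) shows that it is cographic.

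Write $P=M^*(H)$ with $H$ a connected graph. Then $\Delta$ is a minimal edge cut of $H$. Let $Y_1,Y_2$ be the edge sets of its two sides. Each $Y_i$ shares at most three nodes with the remaining edges, so $\lambda(Y_i)\le2$. If both were nonempty, (3) would give $|E(P)|\le9$, and so $H=K_{3,3}$ by (F3). This is impossible, because every three-edge cut of $K_{3,3}$ is the star of a node. Therefore $\Delta$ is the star of a node $o$. Its neighbours $t_1,t_2,t_3$ are distinct, since $P$ is 3-connected.

We have $M/X=P/\Delta$ and $M|Y=P\setminus\Delta$. By duality,

$$M^*|Y=M(H-o),\qquad M^*/X=M(H/\Delta).$$

We may therefore represent the elements of $Y$ in $M^*$ by the incidence vectors of the edges of $H-o$. The sum of a subset of $Y$ lies in the space $\Gamma(Y)$ of $M^*$ exactly when that subset sums to zero in $M^*/X$. This means that the sum is supported on $\{t_1,t_2,t_3\}$. So $M^*[Y]$ is the cycle matroid of $H-o$ with the triangle $t_1t_2t_3$ added, and it is graphic.

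Finally, $Y_0$ and $Y$ are found by repeatedly passing to a smaller admissible set. To look for one, we enumerate a bounded number of elements required to be inside or outside it, and minimize the submodular function $\lambda$. ∎

## 5. Regular matrices and rooted trees

A partition $(X,Y)$ of the lines of $A$ divides the rows into $R_X,R_Y$ and the columns into $C_X,C_Y$. Write

$$A=\begin{pmatrix}A_X&S\\K&A_Y\end{pmatrix}.$$

Column spaces and ranks are taken over $GF(2)$. In $M(A)$ we have $\langle X\rangle=GF(2)^{R_X}\oplus\mathrm{col}\,K$ and $\langle Y\rangle=\mathrm{col}\,S\oplus GF(2)^{R_Y}$. Therefore

$$\Gamma(Y)=\mathrm{col}\,S\oplus\mathrm{col}\,K,\qquad \lambda(Y)=\mathrm{rank}\,S+\mathrm{rank}\,K. \tag{5}$$

Assume that $\lambda(Y)\in\{1,2\}$. A *column class* is a maximal subset of $C_Y$ whose columns in $S$ are equal and nonzero. A *row class* is a maximal subset of $R_Y$ whose rows in $K$ are equal and nonzero. Transposition exchanges the two notions.

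The *reduced matrix* $A'$ is defined as follows. If $K=0$, append to $A_X$ one column of $S$ for each column class. If $S=0$, append to $A_X$ one row of $K$ for each row class. In the remaining *mixed case*, $S=\alpha\beta^T$ and $K=\delta\gamma^T$ for nonzero $(0,1)$-vectors $\alpha,\beta,\gamma,\delta$. There is then one class of each kind, and we put

$$A'=\begin{pmatrix}A_X&\alpha\\ \gamma^T&0\\ \gamma^T&1\end{pmatrix}. \tag{6}$$

The last row will control the correlation between what $X$ supplies to $Y$ and what it asks of $Y$.

We call the partition *arboreal for $A$* if $R_Y$ is the edge set of three node-disjoint rooted trees $T_1,T_2,T_3$, possibly without edges, and every column of $A_Y$ is a disjoint union of two vertical paths, called its *legs*, in such a way that one of the following holds.

- **(a)** $K=0$. The column classes are the nonempty sets among three disjoint sets $J_{12},J_{13},J_{23}$. The legs of a column in $J_{ij}$ are a root path of $T_i$ and a root path of $T_j$.
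- **(b)** $S=0$. The row classes are root paths, at most one in each tree.
- **(c)** The mixed case holds. The legs of each column in the column class are a root path of $T_1$ and a root path of $T_2$. The row class is a root path of $T_2$.

**Theorem 5.1.** *Let $A$ be a regular matrix with at least three lines such that $M(A)$ is connected. One can find in polynomial time a partition that is arboreal for $A$ or for $A^T$, together with its trees and legs, such that the reduced matrix $A'$ of $A$ is regular and has fewer lines than $A$.*

*Proof.* Apply Lemma 4.1 to $M=M(A)$. The reduction replaces at least two lines by one, or at least four lines by at most three.

If $K=0$, then $M(A')$ is a restriction of $M[X]$. If $S=0$, then $M(A'^T)$ is a restriction of $M^*[X]$. In the mixed case, (5) applied to $A^T$ shows that the new elements of $M^*[X]$ are $(\gamma,0)$, $(0,\beta)$ and $(\gamma,\beta)$. With respect to the basis formed by $C_X$ and $(0,\beta)$, the other elements of $M^*[X]$ are exactly the columns of $A'^T$. So $A'$ is regular in all cases.

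It remains to find the trees. After transposing if necessary, we may assume either that $M[Y]$ is graphic, or that $M[Y]\cong R_{10}$, $\lambda(Y)=1$ and $S=0$.

Suppose first that $M[Y]=M(H)$, with $H$ connected. The set $\Delta$ of new elements is an edge $t_1t_2$ or a triangle $t_1t_2t_3$. The set $R_Y$ is a forest on the nodes of $H$. Each of its components contains some $t_i$, because $R_Y\cup\Delta$ spans $M[Y]$.

Let $f\in C_Y$ have column $s$ in $S$ and column $a$ in $A_Y$. If $s=0$, then $a\cup\{f\}$ is a circuit, so $a$ is a path of the forest. A path splits into two vertical paths for any choice of roots. If $s\ne0$, then $(s,0)$ is an edge $t_it_j$ of $\Delta$ joining different components, and $a\cup\{f,t_it_j\}$ is a circuit. In this case $a$ consists of a path starting at $t_i$ and a path starting at $t_j$. Similarly, for a nonzero column $d$ of $K$, the element $(0,d)$ is an edge of $\Delta$, and $d$ is the forest path between its ends.

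If $K=0$, the nodes $t_i$ lie in different components. Taking them as roots gives (a).

If $S=0$, the forest is a tree. When $\lambda(Y)=1$, the only row class is the $t_1t_2$-path, and we root the tree at $t_1$. When $\lambda(Y)=2$, root it at the node $o$ common to the three paths between $t_1,t_2,t_3$, and let $Q_i$ be the path from $o$ to $t_i$. The nonzero columns of $K$ have the form $Q_i\cup Q_j$, and at least two of these three sets occur. Hence the row classes are the nonempty $Q_i$. Split $o$ into three roots, distributing its branches so that $Q_i$ lies in $T_i$. This gives (b).

In the mixed case, number the nodes so that $(\alpha,0)=t_1t_2$ and $(0,\delta)=t_2t_3$. There are two components, one containing $t_1$ and the other containing $t_2$ and $t_3$. Taking $t_1,t_2$ as roots gives (c).

Suppose now that $M[Y]\cong R_{10}$ and $S=0$. Then $|R_Y|=5$, $|C_Y|=4$, and there is one row class $I$. Consider the orderings of $R_Y$ in which $I$ comes first. In any ordering, the only subset that is not a union of two intervals is the set of the first, third and fifth elements. As the ordering varies, this set takes six values if $1\le|I|\le4$, and ten values if $|I|=5$. So in some ordering it differs from all four columns of $A_Y$. Let $T_1$ be a path whose edges, starting from the root, are in this order. Then (b) holds. ∎

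## 6. Rounding as coupling

Fix a partition as in Theorem 5.1 and a vector $x=(x_X,x_Y)$ with $0\le x\le\frac12$. For a column class $J$, put $p_J=x(J)$. For a row class $I$, let $q_I$ be the common value of $(Kx_X)_i$ for $i\in I$. Let $x'$ consist of $x_X$ and of the values $p_J$ on the new columns of $A'$.

Suppose that $(A',x')$ has a rounding $z'$. Write $z_X$ for its part on $C_X$ and $D_J$ for its entry on the column representing $J$. Let $Z_I$ be the common value of $(Kz_X)_i$ for $i\in I$. Then

$$D_J-\lfloor p_J\rfloor\in\{0,1\},\qquad \Pr[D_J>\lfloor p_J\rfloor]\le2\,\mathrm{fr}(p_J),\qquad Z_I\succeq\rho(q_I). \tag{7}$$

An *extension* is a random vector $z_Y$, drawn jointly with $z'$, such that:

- **(E1)** $z_f\in\{0,1\}$ and $\Pr[z_f=1]\le2x_f$ for every $f\in C_Y$;
- **(E2)** $z(J)\ge D_J$ for every column class $J$;
- **(E3)** $z=(z_X,z_Y)$ satisfies (R2) for every row in $R_Y$.

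By (E2), we have $(Az)_i\ge(A'z')_i$ for $i\in R_X$, while $(Ax)_i=(A'x')_i$. So an extension gives a rounding of $(A,x)$.

In the mixed case we omit the subscripts $I$ and $J$. We also increase $D$ at random from $\lfloor p\rfloor$ to $\lfloor p\rfloor+1$ until

$$\Pr[D>\lfloor p\rfloor]=\min\{1,2\,\mathrm{fr}(p)\}. \tag{8}$$

This preserves (7) and only strengthens (E2). By (8) and the last row of (6), we then have

$$Z\succeq\rho(q),\qquad D\succeq\rho(p),\qquad Z+D\succeq\rho(q+p). \tag{9}$$

**Lemma 6.1.** *If the partition is arboreal for $A$, then an extension exists.*

*Proof.* Give the value $x_f$ to each of the two legs of a column $f\in C_Y$. Regard each row class $I$ as one more path, with value $q_I$. In each tree we shall draw a vector $u$ on these paths, with the distribution of Lemma 3.3. Define $z_f$ as the maximum of $u_L$ over the two legs $L$ of $f$. Then (E1) holds, however the trees are correlated.

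The legs of a column are disjoint. Hence, provided that $u_I\le Z_I$ for all row classes, every $e\in R_Y$ satisfies $(Az)_e\ge\sum_{L\ni e}u_L$. This sum has distribution $\rho((Ax)_e)$, which gives (E3). It remains to ensure $u_I\le Z_I$ and (E2).

*Case (a).* There are no row classes. Write $p_{ij}=p_{ji}$ and $D_{ij}=D_{ji}$ for the quantities of $J_{ij}$, both zero if this set is empty. Let $U_{ij}$ be the sum of $u$ over the legs of $J_{ij}$ that lie in $T_i$. By Lemma 3.3, we can make $(U_{ij},U_{ik})$ an exact pair for $(p_{ij},p_{ik})$, where $\{i,j,k\}=\{1,2,3\}$.

Choose one of the two cyclic orientations of the triangle $123$ by an independent fair coin. Put $V_{ij}=D_{ij}$ if the edge $ij$ is directed from $i$ to $j$, and $V_{ij}=\lfloor p_{ij}\rfloor$ otherwise. By (7), $V_{ij}$ exceeds $\lfloor p_{ij}\rfloor$ with probability at most $\mathrm{fr}(p_{ij})$. Only one edge leaves $i$, so $V_{ij}$ and $V_{ik}$ never exceed their lower values together. It follows that

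$$V_{ij}\preceq\rho(p_{ij}),\qquad V_{ik}\preceq\rho(p_{ik}),\qquad V_{ij}+V_{ik}\preceq\rho(p_{ij}+p_{ik}).$$

By Lemma 3.2, we can draw $u$ in each $T_i$ so that $(U_{ij},U_{ik})\ge(V_{ij},V_{ik})$. Then

$$z(J_{ij})\ge\max\{U_{ij},U_{ji}\}\ge\max\{V_{ij},V_{ji}\}=D_{ij}.$$

*Case (b).* There are no column classes. Each tree contains at most one row class $I$, and $u_I\preceq Z_I$ by (7). Draw $u$ in that tree so that $u_I\le Z_I$.

*Case (c).* For $i=1,2$, let $U_i$ be the sum of $u$ over the legs of $J$ in $T_i$. By Lemma 3.3, we can give $U_1$ the distribution $\rho(p)$ and make $(u_I,U_2)$ an exact pair for $(q,p)$. By (9) and Lemma 3.2, we can draw $u$ in $T_2$ so that $u_I\le Z$ and $U_2\le D$.

The variable $D-U_2$ now takes values in $\{0,1\}$, and its mean is at most $2\,\mathrm{fr}(p)-\mathrm{fr}(p)=\mathrm{fr}(p)$. So we can draw $u$ in $T_1$ so that $U_1\ge\lfloor p\rfloor+D-U_2$. Whenever $U_2<D$, this gives $U_1\ge\lfloor p\rfloor+1=D$. Hence $z(J)\ge\max\{U_1,U_2\}\ge D$. ∎

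**Lemma 6.2.** *If the partition is arboreal for $A^T$, then an extension exists.*

*Proof.* Now the edges of the trees are the columns in $C_Y$, and each row of $A_Y$ has two legs. Give edge $f$ the length $x_f$, and measure depths from the roots.

For each tree $T_i$ we shall draw a number $\tau_i$, uniform in $(0,\frac12]$, and mark the depths $\tau_i,\tau_i+\frac12,\tau_i+1,\dots$. For an edge $f$ whose upper end has depth $h$, let $z_f$ be the number of marks in $(h,h+x_f]$. For every vertical path $L$, the sum $z(L)$ then has distribution $\rho(2x(L))$. This gives (E1). It also gives (E3) for every row outside the row classes, since one of its legs carries at least half of its value.

Consider a row class $I$. Its legs are root paths of two trees $T_i$ and $T_j$. Associate with $I$ a uniformly shifted copy $\Lambda$ of $\mathbb Z$, and put $W=|\Lambda\cap[0,q_I]|$. Let $-s$ be the last point of $\Lambda$ before $0$, and let $q_I+s'$ be its first point after $q_I$. Then $W$ has distribution $\rho(q_I)$, and each of $s,s'$ is uniform in $(0,1]$. We claim that (E3) holds for the rows of $I$ if

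$$W\le Z_I,\qquad \tau_i\le s,\qquad \tau_j\le s'. \tag{10}$$

Indeed, let the legs of such a row have lengths $a$ in $T_i$ and $a'$ in $T_j$. The first contains at least $|\Lambda\cap[-a,0)|$ marks, and the second at least $|\Lambda\cap(q_I,q_I+a']|$. In total the row receives at least $|\Lambda\cap[-a,q_I+a']|$, which has the required distribution $\rho(a+q_I+a')$.

It remains to ensure (10) and (E2). The case labels below refer to $A^T$, while the classes are those of $A$.

*Case (a).* There are only row classes. For each of them, draw its lattice so that $W\le Z_I$. Each tree serves at most two classes. So (10) asks that $\tau_i$ be at most the minimum $\sigma_i$ of at most two variables, each uniform in $(0,1]$. Whatever their correlation, $\Pr[\sigma_i\le t]\le2t$ for all $t\ge0$. Thus $\tau_i\preceq\sigma_i$, and we draw $\tau_i$ so that $\tau_i\le\sigma_i$.

*Case (b).* There are only column classes. They are root paths, at most one in each tree. By (7), we have $D_J\preceq\rho(2p_J)$, and the latter is the distribution of $z(J)$. Draw the corresponding $\tau_i$ so that $z(J)\ge D_J$.

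*Case (c).* The row class has its legs in $T_1$ and $T_2$, and the column class $J$ is a root path of $T_2$ of length $p$. Put $W'=|\Lambda\cap(q,q+p]|$. Then $(W,W')$ is an exact pair for $(q,p)$. By (9) and Lemma 3.2, we can draw $\Lambda$ so that $W\le Z$ and $W'\le D$. Take $\tau_1=s/2$.

If $p\ge\frac12$, take $\tau_2=s'/2$. Then (10) holds, and $z(J)\ge\lfloor2p\rfloor\ge\lceil p\rceil\ge D$.

If $p<\frac12$, then $D\in\{0,1\}$ and $\Pr[D=1]=2p$. Put $\sigma=\min\{s',p\}$ if $D=1$, and $\sigma=s'$ otherwise. For $0\le t<p$, we have $\Pr[\sigma\le t]=t$. The event $s'\le p$ implies $W'\ge1$, and hence $D=1$. So for $t\ge p$,

$$\Pr[\sigma\le t]\le\Pr[D=1]+\Pr[p<s'\le t]\le2p+(t-p)\le2t.$$

We can therefore draw $\tau_2$ so that $\tau_2\le\sigma$. This gives (10). When $D=1$, it also gives $\tau_2\le p$, and so $z(J)\ge1$. ∎

**Theorem 6.3.** *For every regular matrix $A$ and every $x\ge0$, the pair $(A,x)$ has a rounding.*

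*Proof.* We use induction on the number of lines. If $A$ has at most one column, round its entry $x_j$, if any, according to $\rho(x_j)$. If $M(A)$ is disconnected, then (5) shows that $A$ is block diagonal, where a block may have no rows or no columns. We round the two blocks independently.

Otherwise $A$ has at least three lines, and by Lemma 3.1 we may assume $x\le\frac12$. Take the partition of Theorem 5.1. The induction hypothesis applies to all nonnegative vectors, so $(A',x')$ has a rounding. Lemma 6.1 or Lemma 6.2 extends it to a rounding of $(A,x)$. ∎

## 7. The approximation algorithm

The couplings of Section 6 need not be computed. It is enough to list the vectors that they can produce, and to recover suitable probabilities by linear programming.

Let $\mathcal Z$ be a list of integral vectors satisfying $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $Az\ge\lfloor Ax\rfloor$. The roundings of $(A,x)$ supported on $\mathcal Z$ are exactly the vectors $\mu\ge0$ with

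$$\begin{aligned}
\sum_{z\in\mathcal Z}\mu_z&=1,\\
\sum_{z:\ z_j>\lfloor x_j\rfloor}\mu_z&\le2\,\mathrm{fr}(x_j) &&(j\in C),\\
\sum_{z:\ (Az)_i>\lfloor(Ax)_i\rfloor}\mu_z&\ge\mathrm{fr}((Ax)_i) &&(i\in R).
\end{aligned}\tag{11}$$

ROUNDING ALGORITHM FOR REGULAR MATRICES

**Input:** A regular $m\times n$ matrix $A$ and a rational vector $x\ge0$.

1. Compute $k$ and $\bar x$ as in Lemma 3.1, and replace $x$ by $\bar x$.
2. Construct a list $\mathcal Z$ by the first rule that applies.
   - 2a. If $n\le1$, list the vectors of $\{0,1\}^n$.
   - 2b. If $M(A)$ is disconnected, call the algorithm on the two blocks. List all pairs of vectors from the two supports.
   - 2c. Find the partition of Theorem 5.1 and call the algorithm on $(A',x')$. List all pairs $(z_X,z_Y)$ in which $z_X$ comes from the returned support and $z_Y$ is obtained by choosing, in each tree, a value of $u$ (Lemma 6.1) or of $\tau_i$ (Lemma 6.2).
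3. Delete from $\mathcal Z$ the vectors that violate $z\le\lceil x\rceil$ or $Az\ge\lfloor Ax\rfloor$.
4. Find a basic feasible solution $\mu$ of (11), and add $k$ to every vector in its support.

**Output:** A rounding of the input, with at most $m+n+1$ vectors in its support.

**Theorem 7.1.** *Let $A$ be regular, let $w\ge0$ be rational, and let $b,c$ be integral, with infinite entries of $c$ allowed. If the linear relaxation of (1) is feasible, one can find in deterministic polynomial time a feasible solution of (1) whose weight is at most twice the optimum of the relaxation.*

*Proof.* The constructions of Section 6 give a rounding supported on the list of step 2, and step 3 deletes none of its vectors. So (11) is feasible. A basic solution has at most $m+n+1$ nonzero entries.

In step 2c, each tree has $O(n)$ possible outcomes. For $u$ this follows from Lemma 3.3. For $\tau_i$, the outcome changes only when $\tau_i$ passes the depth of a node modulo $\frac12$. Hence there are $O(n^3)$ choices of $z_Y$, and all lists have polynomial length.

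Each recursive step decreases the number of lines or partitions the lines, so there are $O(m+n)$ calls. The entries of the vectors passed down are sums of at most $m+n$ numbers in $[0,\frac12]$, and a common denominator of the input remains a common denominator throughout. The algorithm therefore runs in polynomial time.

Apply it to an optimal solution $x$ of the relaxation. Every vector $z$ in the support satisfies $Az\ge\lfloor Ax\rfloor\ge b$ and $0\le z\le\lceil x\rceil\le c$. The expected weight is at most $2w^Tx$, so the lightest of these vectors is as required. ∎

**Corollary 7.2.** *The supremum of the integrality gaps of the programs (1) is exactly 2. Under the Unique Games Conjecture, it is NP-hard to approximate (1) within any constant factor below 2.*

*Proof.* The edge-node incidence matrix of a graph is the transpose of a graphic matrix whose tree is a star. It is therefore regular, and vertex cover is a special case of (1). On $K_n$, the integer optimum is $n-1$ and the fractional optimum is $n/2$. The hardness statement for vertex cover is due to Khot and Regev [13]. ∎

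A recent preprint [16] proves the same hardness for vertex cover without the conjecture, and that result transfers to (1) in the same way.

## 8. Further consequences

We first return to augmentation. Let $H$ be a spanning set of a regular matroid, given by a binary representation, and let the other elements have nonnegative weights. We want a minimum weight set $F$ such that $H\cup F$ remains spanning after the loss of any one element. For graphic matroids this is the problem studied in [5].

**Corollary 8.1.** *This augmentation problem has a polynomial time 2-approximation algorithm in regular matroids.*

*Proof.* Choose a basis $R\subseteq H$, give weight zero to $H-R$, and write the matroid as $M(A)$ with row set $R$. A superset of $R$ remains spanning after the loss of $e\in R$ exactly when it contains a column with a one in row $e$. Apply Theorem 7.1 with $b=\mathbf 1$ and $c=\mathbf 1$. ∎

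For arbitrary binary matroids the same problem is the general set covering problem, since $A$ can then be any $(0,1)$-matrix.

Regular matrices also allow augmentation problems to be tied together. Suppose that each node $v$ of a graph $G$ represents a tree network with its own candidate links, capacities and demands, and with one distinguished tree edge $e_v$. For each edge $uv$ of $G$, require in addition that at least $b_{uv}$ selected links cover $e_u$ or $e_v$. The constraint matrix arises by 2-sums from the edge-node incidence matrix of $G$ and the graphic matrices of the networks, each with row $e_v$ duplicated. It is therefore regular, although in general neither it nor its transpose is graphic. Cutting both the links and the joint constraints would pay the factor 2 twice, whereas Theorem 7.1 pays it once.

Finally, condition (R2) gives a guarantee when demand may be left unmet at a price.

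**Corollary 8.2.** *Let $A,w,b,c$ be as in Theorem 7.1, with $c\ge0$, and let $\pi\ge0$ be a rational vector of row penalties. One can find in polynomial time an integral $z$ with $0\le z\le c$ and*

$$w^Tz+2\pi^T(b-Az)^+\ \le\ 2\min_{0\le x\le c}\left(w^Tx+\pi^T(b-Ax)^+\right).$$

*Proof.* Find a minimizer $x$ by linear programming and round it. The function $t\mapsto(b_i-t)^+$ is nonincreasing, and it is linear between consecutive integers. So (R2) gives $\mathbb E\,(b_i-(Az)_i)^+\le(b_i-(Ax)_i)^+$. Together with $\mathbb E\,z\le2x$, this proves the inequality in expectation. Take the best vector in the support. ∎

Thus the factor 2 is paid only on the selected columns, and nothing is lost on the penalties. This extends to all regular matrices, with arbitrary demands and upper bounds, the Lagrangian multiplier preserving guarantee known for multicut in trees [10, 15].
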